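# Doubly Robust Inference for Incremental Effects with Dropout and a Growing Number of Timepoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental interventions multiply the odds of treatment by a factor $\delta$, and their effects are identified without treatment positivity. Kim, Kennedy and Naimi established uniform inference for these effects under dropout. Their theorem requires a fixed number of timepoints $T$, a fixed range of $\delta$, and propensity score estimates that converge faster than $n^{-1/4}$. We relax all three requirements. We write the effect through regressions with known weights and obtain an efficient estimator that is doubly robust at each timepoint. Its bias contains no squared propensity error and no products across timepoints. We then prove that bootstrap confidence bands are valid simultaneously over increments and times when $T$ and the range of $\delta$ grow with $n$. For small increments or rare treatments, $T$ can be any power of $n$. Two converse results hold. The way our bias bound accumulates over time is minimax optimal, with constants free of $T$. For constant propensity scores, our conditions reach the exact first-order horizon at which asymptotic normality fails.

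## 1 Introduction

Longitudinal studies now often follow subjects over hundreds of occasions. Few subjects adhere to any one treatment sequence, and many leave before the end. The incremental interventions of Kennedy (2019) address the first difficulty: they shift each subject's odds of treatment, so they never call for a treatment that the subject could not have received.

Kim, Kennedy and Naimi (2021) addressed the second. Let $\pi_s$, $\omega_s$ and $m_s$ denote the propensity score, retention probability and sequential outcome regression at time $s$. Their main inferential result (Theorem 5.1 of the arXiv version) gives a Gaussian process limit for a cross-fitted estimator of the effect at time $t$, provided that

$$
\big(\|\hat m_s-m_s\|+\|\hat\pi_s-\pi_s\|\big)\big(\|\hat\pi_{s'}-\pi_{s'}\|+\|\hat\omega_{s'}-\omega_{s'}\|\big)=o_{\mathbb P}(n^{-1/2}),\qquad s'\le s\le t. \tag{1}
$$

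This forces $\|\hat\pi_s-\pi_s\|=o_{\mathbb P}(n^{-1/4})$, however well the outcome is modeled. The theorem also holds the horizon and the range of $\delta$ fixed. Their separate analysis of a growing horizon compares variances when the propensity score is a known constant and nobody drops out.

Later work has weakened parts of (1). For interventions that depend smoothly on the propensity score, McClean et al. (2025) removed the products across timepoints. Their estimator still needs consistent propensity scores, and $T$ is fixed. The continuous-time analysis of Zhao, Ying and Xu (2026) likewise retains a squared error in the treatment mechanism. Full double robustness has been obtained for other targets, namely a different kind of shift (Wen, Marcus and Young, 2023) and the derivative of a policy effect at the observed policy (Lai and Wager, 2026). Kallus and Uehara (2020) derived efficiency bounds for tilted policies, which grow exponentially in $T$ without a Markov assumption. We know of no result that gives confidence bands for incremental effects with growing $T$ and estimated nuisance functions.

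In this paper we introduce one more regression, $v_s$, which can be fitted without a propensity model. For fixed $T$ we replace (1) by

$$
\|\hat\pi_s-\pi_s\|\,\|\hat v_s-v_s\|+\|\hat\omega_s-\omega_s\|\,\|\hat m_s-m_s\|=o_{\mathbb P}(n^{-1/2}),\qquad s\le t. \tag{2}
$$

One choice of $\hat v_s$ recovers the estimator of Kim et al., and for that choice (1) implies (2). Other choices can be efficient when $\hat\pi_s$ converges arbitrarily slowly. Our error bounds have no constants depending on $T$ or $\delta$. This leads to our main result, Theorem 5.1, which gives simultaneous inference as both grow. We then show that neither its bias condition nor its restriction on the horizon can be substantially weakened.

We build on several known ideas. For a single timepoint, Schindl, Shen and Kennedy (2024) and Huang et al. (2026) write the influence function of a tilted effect through a ratio of regressions, which is our $v_1$. With one timepoint, our bias formula is an instance of the mixed bias property of Rotnitzky, Smucler and Robins (2021). Recursively debiased pseudo-outcomes come from Jiang and Li (2016), Luedtke et al. (2017) and Díaz et al. (2023). The Gaussian approximation tools are due to Chernozhukov, Chetverikov and Kato (2013, 2014, 2017).

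## 2 Setup

We use the data structure of Kim et al. We observe $n$ independent copies of

$$
Z=\big(X_1,A_1,R_2,R_2(Y_1,X_2,A_2),\dots,R_{T+1},R_{T+1}Y_T\big)\sim\mathbb P .
$$

Here $X_s$ are covariates, $A_s\in\{0,1\}$ is the treatment and $Y_s$ is the outcome. The indicator $R_s$ of being in the study is nonincreasing, with $R_1=1$. The history before treatment is $H_s=(\overline X_s,\overline A_{s-1},\overline Y_{s-1})$. Write

$$
\pi_s=\mathbb P(A_s=1\mid H_s,R_s=1),\qquad \omega_s=\mathbb P(R_{s+1}=1\mid H_s,A_s,R_s=1).
$$

For $\delta>0$, the incremental intervention assigns treatment at time $s$ with probability

$$
q_s=\delta\pi_s/d_s,\qquad d_s=1+(\delta-1)\pi_s .
$$

The target $\psi_t(\delta)$ is the mean of $Y_t$ under this intervention in the absence of dropout.

We write $\|\cdot\|_r$ for the $L_r(\mathbb P)$ norm and $\|\cdot\|=\|\cdot\|_2$. For a weight $V\ge0$, let $\|f\|_V^2=\mathbb P(Vf^2)$. Norms and expectations of estimated functions hold the training data fixed. The empirical measure is $\mathbb P_n$, and $\mathbb G_n=\sqrt n(\mathbb P_n-\mathbb P)$.

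## 3 Identification

Assume consistency, sequential exchangeability of treatment, and dropout at random given the observed past. The g-formula then gives $\psi_t(\delta)=\mathbb E_{\mathbb Q}(Y_t)$, where $\mathbb Q$ is obtained from $\mathbb P$ by replacing each $\pi_s$ with $q_s$ and each $\omega_s$ with $1$ (Robins, 1986; Kim et al., 2021, Theorem 3.1).

All our results concern this functional of $\mathbb P$. It is well defined when $\omega_s>0$ almost surely, which we assume throughout. In general we place no uniform lower bound on $\omega_s$ and no restriction on $\pi_s$.

**Theorem 3.1.** *Fix $(\delta,t)$, set $v_{t+1}=Y_t$, and for $s=t,\dots,1$ define*

$$
m_s=\mathbb E(v_{s+1}\mid H_s,A_s,R_{s+1}=1),\qquad
v_s=\frac{\mathbb E(\delta^{A_s}m_s\mid H_s,R_s=1)}{\mathbb E(\delta^{A_s}\mid H_s,R_s=1)} . \tag{3}
$$

*Then $\psi_t(\delta)=\mathbb E(v_1)$.*

All proofs are in the appendix. The function $v_s$ is the weighted least squares regression of $m_s$ on $H_s$. Its weights $\delta^{A_s}$ are known, so it can be estimated without estimating $\pi_s$.

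## 4 Efficiency Theory

Fix $(\delta,t)$. We split each timepoint into a treatment stage and a dropout stage, giving $J=2t$ stages. Take estimates $\hat\pi_s\in[0,1]$, $\hat\omega_s\in(0,1]$, $\hat v_s$ and $\hat m_s$, and put $\hat d_s=1+(\delta-1)\hat\pi_s$. To ensure integrability we suppose that each $\hat\omega_s$ has a positive infimum, whose value enters none of our bounds. On $\{R_s=1\}$ define the following.

| Stage $j$ | $w_j$ | $\hat w_j$ | $\rho_j$ | $g_j$ | $\hat g_j$ |
|---|---|---|---|---|---|
| $2s-1$ | $\delta^{A_s}/d_s$ | $\delta^{A_s}/\hat d_s$ | $d_s/\hat d_s$ | $v_s$ | $\hat v_s$ |
| $2s$ | $R_{s+1}/\omega_s$ | $R_{s+1}/\hat\omega_s$ | $\omega_s/\hat\omega_s$ | $m_s$ | $\hat m_s$ |

On $\{R_s=0\}$ set $w_j=\hat w_j=\rho_j=1$ and $g_j=\hat g_j=0$. Let $g_{J+1}=\hat g_{J+1}=R_{t+1}Y_t$. Write $W_j=\prod_{i\le j}w_i$, $\hat W_j=\prod_{i\le j}\hat w_i$ and $W=W_J$, with empty products equal to one. Define

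$$
\varphi=g_1+\sum_{j=1}^J W_j(g_{j+1}-g_j),\qquad
\hat\varphi=\hat g_1+\sum_{j=1}^J \hat W_j(\hat g_{j+1}-\hat g_j). \tag{4}
$$

The next theorem identifies $\varphi$ with the influence function found by Kim et al. and gives the order of its variance.

**Theorem 4.1.** *Suppose $\mathbb E(Y_t^2\mid H_t,A_t,R_{t+1}=1)\le1$ and $\|W\|<\infty$. Then $\varphi$ equals the uncentered efficient influence function in Theorem 4.1 of Kim et al. (2021). Its variance $\sigma^2$ satisfies*

$$
\mathbb E\{W^2\operatorname{Var}(Y_t\mid H_t,A_t,R_{t+1}=1)\}\le\sigma^2\le4\|W\|^2 .
$$

Thus $\sigma$ is of order $\|W\|$ at every horizon when the conditional variance of the outcome is bounded below.

To analyze $\hat\varphi$, define the pseudo-outcomes and their regressions

$$
D_{J+1}=g_{J+1},\qquad D_j=\hat g_j+\hat w_j(D_{j+1}-\hat g_j),\qquad \tilde g_j=\mathbb E(w_jD_{j+1}\mid\mathcal F_{j-1}). \tag{5}
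$$

Here $\mathcal F_{2s-2}$ is generated by the data observed before $A_s$, and $\mathcal F_{2s-1}$ adds $A_s$. The last field $\mathcal F_J$ includes $R_{t+1}$ and $R_{t+1}Y_t$. Note that $D_1=\hat\varphi$. The function $\tilde g_j$ is the regression in (3) with response $D_{j+1}$, so $\hat g_j-\tilde g_j$ is the error made in that one regression.

We measure the cumulative error of the weights by

$$
U_j=\prod_{i\le j}\rho_i,\qquad \Gamma=\sum_{j=1}^J|U_j-U_{j-1}|\le\exp\Big(\sum_{j=1}^J|\rho_j-1|\Big)-1 .
$$

**Theorem 4.2.** *Suppose the conditions of Theorem 4.1 hold and $|\hat g_j|\le1$ for $j\le J$. Then*

$$
\mathbb P\hat\varphi-\psi_t(\delta)=\sum_{j=1}^J\mathbb E\{\hat W_{j-1}(\rho_j-1)(g_j-\hat g_j)\}=\sum_{j=1}^J\mathbb E\{W_{j-1}(\rho_j-1)(\tilde g_j-\hat g_j)\}, \tag{6}
$$

$$
\|\hat\varphi-\varphi\|\le4\|W\Gamma\|+\Big\{\sum_{j=1}^J\|(W_j-W_{j-1})(\hat g_j-g_j)\|^2\Big\}^{1/2}. \tag{7}
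$$

*Moreover, for $r\ge2$ there is a constant $C_r$, depending only on $r$, such that*

$$
\|\hat\varphi\|_r+\max_j\|\hat W_j\|_r\le C_r\|W(1+\Gamma)\|_r . \tag{8}
$$

By (6), the bias is zero if at every time one of $(\hat\pi_s,\hat v_s)$ and one of $(\hat\omega_s,\hat m_s)$ is correct. In particular, all the propensity scores may be wrong. In general the Cauchy–Schwarz inequality bounds the absolute bias by

$$
\mathcal E=\min\Big\{\sum_j\|\rho_j-1\|_{\hat W_{j-1}}\|\hat g_j-g_j\|_{\hat W_{j-1}},\ \ \sum_j\|\rho_j-1\|_{W_{j-1}}\|\hat g_j-\tilde g_j\|_{W_{j-1}}\Big\}.
$$

Since $\sum_j\|W_j-W_{j-1}\|^2=\operatorname{Var}(W)$, the sum in (7) is $\operatorname{Var}(W)$ times a weighted *average* of the squared regression errors.

## 5 Estimation and Inference

### 5.1 Proposed Estimator

Split the sample into a fixed number $K\ge2$ of folds of nearly equal size. For each fold, use the remaining data as follows.

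1. Estimate $\pi_s$ and $\omega_s$. These estimates do not depend on $\delta$.
2. For $s=t,\dots,1$, first regress $D_{2s+1}$ on $(H_s,A_s)$ among subjects with $R_{s+1}=1$ to obtain $\hat m_s$. Then regress $D_{2s}$ on $H_s$ with weights $\delta^{A_s}$ among subjects with $R_s=1$ to obtain $\hat v_s$. Update the pseudo-outcome by (5) after each regression.

Evaluate $\hat\varphi$ on the held-out fold. Writing $x=(\delta,t)$ and $\psi_x=\psi_t(\delta)$, let $\hat\psi_x$ and $\hat\sigma_x^2$ be the empirical mean and variance of the $n$ resulting values $\hat\varphi_x(Z_i)$.

The theory allows any other way of producing $\hat m_s$ and $\hat v_s$ from the training folds. The choice

$$
\hat v_s=\hat q_s\hat m_s(H_s,1)+(1-\hat q_s)\hat m_s(H_s,0),\qquad \hat q_s=\delta\hat\pi_s/\hat d_s, \tag{9}
$$

gives the estimator of Kim et al.

### 5.2 Asymptotic Theory

Let $\mathcal I=\{(\delta,t):t\le T,\ \delta\in\mathcal D_t\}$ be nonempty, where each $\mathcal D_t\subset(0,\infty)$ is a compact interval, a point or empty. We allow $\mathbb P$, $T$ and $\mathcal I$ to change with $n$. Let $N=N_n\ge3$ be an upper bound on $T$ and on the lengths of the intervals $\log\mathcal D_t$, and put $L=\log N$. For $\nu\ge2$ define

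$$
B_\nu=\sup_{x\in\mathcal I}\|W_x(1+\Gamma_x)\|_\nu/\sigma_x .
$$

Let $\mathbb G$ be a separable centered Gaussian process on $\mathcal I$ with covariance $\operatorname{Corr}(\varphi_x,\varphi_{x'})$. For independent standard normal multipliers $\xi_i$, let $\hat c_\alpha$ be the $1-\alpha$ quantile, given the data, of

$$
\sup_{x\in\mathcal I}\Big|\frac1{\sqrt n}\sum_{i=1}^n\xi_i\,\frac{\hat\varphi_x(Z_i)-\hat\psi_x}{\hat\sigma_x}\Big| .
$$

**Theorem 5.1.** *Suppose that for constants $r>2$ and $c_0,\epsilon>0$ the following hold for each fold.*

1) *$\mathbb E(|Y_t|^r\mid H_t,A_t,R_{t+1}=1)\le1$ and $\sigma_x\ge c_0\|W_x\|$ for all $x\in\mathcal I$.*

2) *At every history, $\hat v_s$ and $\hat m_s$ lie in $[-1,1]$ and are $N$-Lipschitz in $\log\delta$.*

3) *$B_2=O_{\mathbb P}(1)$, and $N^7B_r^r\le n^{r/2-1-\epsilon}$ with probability tending to one.*

4) *$\sup_x\|\hat\varphi_x-\varphi_x\|/\sigma_x=o_{\mathbb P}(1/L)$.*

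5) *$\sup_x\mathcal E_x/\sigma_x=o_{\mathbb P}\{(nL)^{-1/2}\}$.*

*Then*

$$
\sup_{x\in\mathcal I}\Big|\frac{\sqrt n(\hat\psi_x-\psi_x)}{\hat\sigma_x}-\frac{\mathbb G_n\varphi_x}{\sigma_x}\Big|=o_{\mathbb P}(L^{-1/2}), \tag{10}
$$

$$
\sup_{u}\Big|\mathbb P\Big(\sup_x\frac{\sqrt n|\hat\psi_x-\psi_x|}{\hat\sigma_x}\le u\Big)-\mathbb P\Big(\sup_x|\mathbb G_x|\le u\Big)\Big|\to0, \tag{11}
$$

*and, for each $\alpha\in(0,1)$,*

$$
\mathbb P\big(|\hat\psi_x-\psi_x|\le\hat c_\alpha\hat\sigma_x/\sqrt n\ \text{ for all }x\in\mathcal I\big)\to1-\alpha,\qquad \hat c_\alpha=O_{\mathbb P}(\sqrt L). \tag{12}
$$

The bound of one in assumptions 1) and 2) only fixes the scale of the outcome. Assumption 3) replaces the fixed horizon, the fixed range of $\delta$ and the uniform lower bound on $\omega_s$. We have not optimized its exponent $7$. Assumption 4) is a consistency requirement and can be checked with (7). Assumption 5) is the rate condition.

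In the setting of Kim et al., no logarithmic factor is lost.

**Corollary 5.1.** *Let $\mathbb P$, $T$, $\mathcal I$ and $N$ be fixed, and let $\omega_s$ and $\hat\omega_s$ be bounded below by a positive constant. Suppose 1), 2) and 4) hold, and (2) holds uniformly over $\mathcal I$. Then $\sqrt n(\hat\psi_x-\psi_x)/\hat\sigma_x\rightsquigarrow\mathbb G_x$ in $\ell^\infty(\mathcal I)$. The same is true if all the $(v_s,m_s)$ in (2) are replaced by $(\tilde g_{2s-1},\tilde g_{2s})$. For the choice (9), condition (1) implies (2).*

Condition (2) is strictly weaker than (1). For example, fix $\delta\neq1$ and suppose there is no dropout, so that $\hat m_s$ cancels from (4) when $\hat\omega_s=1$. Suppose each $v_s$ is linear in finitely many bounded, linearly independent features of $H_s$. Regressing $\hat v_{s+1}$ on these features with weights $\delta^{A_s}$, backward in time, gives errors of order $n^{-1/2}$. Any $L_2$-consistent $\hat\pi_s$ then satisfies (2). For Euclidean covariates, nearest neighbor estimates are consistent for every measurable $\pi_s$ (Stone, 1977). So we obtain efficient inference with no smoothness or rate assumption on the propensity scores.

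**Remark 1.** The function $v_s$ depends on $\pi_s$ wherever treatment has an effect. A model for $v_s$ is therefore a different assumption from a model for $m_s$, and it may hold at only one value of $\delta$. At that value it need not restrict $\pi_s$. For $T=1$, the model $\mathbb E(Y\mid X,A)=v(X)+\{A-q(X)\}\tau(X)$ has $v_1=v$ for arbitrary $\pi$ and $\tau$. This is why (6) is compatible with the known failure of double robustness in the pair $(\pi_s,m_s)$.

**Remark 2.** Kim et al. do not state our moment condition on $Y_t$ or our Lipschitz condition. Some regularity in $\delta$ is needed for their theorem as well. Take $T=1$, no dropout, $X$ uniform on $[0,1]$, $\hat\pi=\pi=1/2$, and $Y$ an independent random sign. Let $\hat m=\hat v=n^{-1/4}h_\delta(X)$, where $h_\delta$ runs through all $\pm1$-valued dyadic step functions as $\delta$ ranges over $[2,3]$. The nuisance errors vanish uniformly and the product in (1) is zero. However, $\hat\varphi-\varphi=(1-w_1)\hat v$ and $|1-w_1|\ge1/3$. Matching signs at the sample points gives $\sup_\delta\sqrt n\,|\mathbb P_n(\hat\varphi-\varphi)|\ge n^{1/4}/3$.

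**Remark 3.** Assumption 3) allows wide ranges of $\delta$ for arbitrary propensity scores. Suppose $T$ is fixed, $1/\omega_s$ and $\Gamma$ are bounded, and $\delta\in[n^{-\beta},n^{\beta}]$ with $\beta T<1/2$. Then $W\le Cn^{\beta T}$. Under 1) this gives $B_r^r\le Cn^{\beta T(r-2)}$, so 3) holds with $N=O(\log n)$.

## 6 Infinite Time Horizon Analysis

We now let $T$ grow. To keep the statements short, we measure errors in the supremum norm in this section and take $\hat\omega_s\ge1/2$. Suppose that for all $s$ and $j$,

$$
|\hat\pi_s-\pi_s|\le a_\pi,\qquad|\hat\omega_s-\omega_s|\le a_\omega,\qquad|\hat g_j-g_j|\le b . \tag{13}
$$

Put $a=\sup_{(\delta,t)\in\mathcal I}\,t(|\delta-1|a_\pi+a_\omega)$. Let $\kappa\ge2$ be a constant.

**Corollary 6.1.** *Suppose $|Y_t|\le1$ and $\operatorname{Var}(Y_t\mid H_t,A_t,R_{t+1}=1)\ge c_0^2$. Suppose assumption 2) holds with $N\le n^\kappa$. For all $(\delta,t)\in\mathcal I$, suppose $\delta\in[1/\kappa,\kappa]$ and*

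$$
\sum_{s\le t}R_s\big\{(\delta-1)^2\pi_s(1-\pi_s)+\log(1/\omega_s)\big\}\le I_n\quad\text{almost surely},\qquad I_n=o(\log n).
$$

*If $(a+b)L=o_{\mathbb P}(1)$ and $ab=o_{\mathbb P}\{(nL)^{-1/2}\}$, then (10)–(12) hold. If $I_n$ is bounded, the band has width $O_{\mathbb P}(\sqrt{L/n})$.*

Suppose the cumulative dropout hazard is bounded. The corollary then covers increments $\delta=1+O(T^{-1/2})$ with arbitrary propensity scores. It also covers fixed increments with rare treatments, $\sum_s\pi_s=O(1)$. In both cases $T$ can be any power of $n$, with no Markov or mixing assumption. The first case is not degenerate: when $\pi_s=1/2$, such an increment moves the number of treatments by an amount comparable to its standard deviation.

The quantity $a$ adds errors over time, and one might hope that a better estimator would make them cancel. The next theorem rules this out. It uses the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023), which Jin and Syrgkanis (2024) applied to average treatment effects.

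Take $\mathcal I=\{(\delta,T)\}$. For fixed nuisance estimates $\hat\eta$ with $|\hat g_j|\le1$, let $\mathcal P(\hat\eta)$ be the set of laws that satisfy $|Y_T|\le1$ and (13).

**Theorem 6.1.** *Let $\delta\in[1/\kappa,\kappa]$. There are constants $c,C>0$, depending only on $\kappa$, such that the following hold.*

*(a) Let $\check\psi=\mathbb P_n\hat\varphi$ if $a\le1$, and $\check\psi=\mathbb P_n\hat v_1$ otherwise. For every $\hat\eta$ and every $\mathbb P\in\mathcal P(\hat\eta)$,*

$$
\mathbb E|\check\psi-\psi_T(\delta)|\le C\{\|W\|n^{-1/2}+b\min(a,1)\}.
$$

*(b) Let $\hat\pi_s=p\le1/2$, $\hat\omega_s=1-1/(2T)$ and $\hat v_s=\hat m_s=0$. Suppose $Tp(\delta-1)^2\ge1/\kappa$, $a_\pi\le p/2$, $a_\omega\le1/(4T)$ and $n^{-1/2}\le b\le1$. Then, with the infimum over all estimators,*

$$
\inf_{\check\psi}\sup_{\mathbb P\in\mathcal P(\hat\eta)}\mathbb E|\check\psi-\psi_T(\delta)|\ge c\{n^{-1/2}+b\min(a,1)\}.
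$$

*If also $Tp(\delta-1)^2\le\kappa$, then $\|W\|\le C$ on this class, and the two bounds match for all $n$ and $T$.*

For example, with $p=1/2$, $\delta=1+T^{-1/2}$ and $a_\omega=0$, the minimax error is of order $n^{-1/2}+b\min(\sqrt T a_\pi,1)$. Up to the factor $\sqrt L$ paid for simultaneity, the product condition of Corollary 6.1 is therefore of the best possible order.

For a fixed increment and common treatments, the weights become heavy-tailed as $T$ grows. We study this in the constant propensity design of Kim et al., with dropout added. The threshold below has the same form as the one for sums of random exponentials in Ben Arous, Bogachev and Molchanov (2005).

**Theorem 6.2.** *Let $\pi_s=p\in(0,1)$, $\omega_s=\omega\in(0,1]$ and $\mathcal I=[1,\delta_u]\times\{1,\dots,T\}$, with $p$, $\omega$ and $\delta_u>1$ fixed. Define*

$$
p_2=\frac{\delta_u^2p}{\delta_u^2p+1-p},\qquad\lambda=\mathrm{KL}(p_2,p)+\log(1/\omega),
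$$

*where $\mathrm{KL}$ is the Kullback–Leibler divergence between Bernoulli laws.*

*(a) Suppose assumption 1) holds, $\Gamma$ is uniformly bounded and $\log N=o(\log n)$. If $\limsup\lambda T/\log n<1$, then assumptions 1) and 3) hold for some $r>2$ and $\epsilon>0$.*

*(b) Suppose the outcomes are fair random signs, independent of all else. If $\liminf\lambda T/\log n>1$, then at $x=(\delta_u,T)$ the statistic $\sqrt n(\hat\psi_x-\psi_x)/\hat\sigma_x$ does not converge to a standard normal, even when the true nuisance functions are used.*

In this design, then, Theorem 5.1 applies up to the horizon $\lambda^{-1}\log n$, and its conclusion can fail beyond it.

## 7 Discussion

The treatment weight of an incremental intervention has a known numerator. Its estimation error is therefore determined by the past. This gives both the exact product form of the bias and the martingale bounds that do not deteriorate with $T$.

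Some questions remain. We take the accuracy of the nuisance estimates as given, and attaining it with long histories will require structure such as sparsity or pooling over time. The two converse results concern particular designs, so they show that the general conditions are sharp but do not exclude better results in smaller models. We have not studied finite-sample performance, or inference beyond the threshold of Theorem 6.2.

## References

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132, 579–612.

Burkholder, D. L. (1966). Martingale transforms. *Ann. Math. Statist.* 37, 1494–1504.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41, 2786–2819.

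Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* 42, 1787–1818.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45, 2309–2352.

Díaz, I., Williams, N., Hoffman, K. L. and Schenck, E. J. (2023). Nonparametric causal effects based on longitudinal modified treatment policies. *J. Amer. Statist. Assoc.* 118, 846–857.

Huang, Z., Dong, K., Lin, T. and Antonelli, J. (2026). Multivariate incremental effects for continuous treatments: Studying the health effects of environmental mixtures. arXiv:2604.23534.

Jiang, N. and Li, L. (2016). Doubly robust off-policy value evaluation for reinforcement learning. *Proc. ICML*.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

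Kallus, N. and Uehara, M. (2020). Efficient evaluation of natural stochastic policies in offline reinforcement learning. arXiv:2006.03886.

Kennedy, E. H. (2019). Nonparametric causal effects based on incremental propensity score interventions. *J. Amer. Statist. Assoc.* 114, 645–656.

Kim, K., Kennedy, E. H. and Naimi, A. I. (2021). Incremental intervention effects in studies with dropout and many timepoints. *J. Causal Inference* 9, 302–344. arXiv:1907.04004.

Lai, I. and Wager, S. (2026). Estimating dynamic infinitesimal policy effects under sequential unconfoundedness. arXiv:2604.05639.

Luedtke, A. R., Sofrygin, O., van der Laan, M. J. and Carone, M. (2017). Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.

McClean, A., Levis, A. W., Williams, N. and Díaz, I. (2025). Longitudinal weighted and trimmed treatment effects with flip interventions. arXiv:2506.09188.

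Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Math. Modelling* 7, 1393–1512.

Robins, J. M., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3, 1305–1321.

Rotnitzky, A., Smucler, E. and Robins, J. M. (2021). Characterization of parameters with a mixed bias property. *Biometrika* 108, 231–238.

Schindl, K., Shen, S. and Kennedy, E. H. (2024). Incremental effects for continuous exposures. arXiv:2409.11967.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5, 595–620.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wen, L., Marcus, J. L. and Young, J. G. (2023). Intervention treatment distributions that depend on the observed treatment process and model double robustness in causal survival analysis. *Stat. Methods Med. Res.* 32. arXiv:2112.00807.

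Zhao, Z., Ying, A. and Xu, R. (2026). Efficient inference for incremental causal effects of time to treatment. arXiv:2605.29348.

# Appendix

## A Proofs

We write $\Delta W_j=W_j-W_{j-1}$, and similarly for other sequences.

### A.1 Proofs of Theorems 3.1 and 4.1

Under $\mathbb Q$, the conditional means of $Y_t$ given $(H_s,A_s)$ and given $H_s$ satisfy the first recursion in (3), together with

$$
v_s=q_sm_s(H_s,1)+(1-q_s)m_s(H_s,0).
$$

We have $q_s=\delta\pi_s/d_s$, $1-q_s=(1-\pi_s)/d_s$ and $d_s=\mathbb E(\delta^{A_s}\mid H_s,R_s=1)$. So the last display is the second recursion in (3), which proves Theorem 3.1.

It follows that for $j\le J$,

$$
\mathbb E(w_j\mid\mathcal F_{j-1})=1,\qquad\mathbb E(w_jg_{j+1}\mid\mathcal F_{j-1})=g_j,\qquad\hat w_j=\rho_jw_j, \tag{14}
$$

where $g_j$, $\hat g_j$ and $\rho_j$ are $\mathcal F_{j-1}$-measurable. In particular, $W_j$ is a martingale. Under the conditions of Theorem 4.1, $|g_j|\le1$. Summation by parts gives

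$$
\varphi=Wg_{J+1}-\sum_j\Delta W_j\,g_j,\qquad\hat\varphi=\hat W_Jg_{J+1}-\sum_j\Delta\hat W_j\,\hat g_j . \tag{15}
$$

Let $\tau_s=m_s(H_s,1)-m_s(H_s,0)$. In our notation, the influence function of Kim et al. is

$$
Wg_{J+1}+\sum_{s=1}^tW_{2s-2}\big\{v_s-w_{2s-1}w_{2s}m_s+\tau_s\delta(A_s-\pi_s)/d_s^2\big\}.
$$

Checking $A_s=0$ and $A_s=1$ shows that $\delta(A_s-\pi_s)/d_s^2=w_{2s-1}(A_s-q_s)$. Also $\tau_s(A_s-q_s)=m_s-v_s$. The term in braces is therefore $(1-w_{2s-1})v_s+w_{2s-1}(1-w_{2s})m_s$, which agrees with (15). The same algebra applies to estimates satisfying (9).

By (14), the terms $W_j(g_{j+1}-g_j)$ in (4) are martingale differences. Keeping only the last gives the lower bound on $\sigma^2$. By (15) and orthogonality, $\|\varphi\|\le\|W\|+\operatorname{Var}(W)^{1/2}\le2\|W\|$. ∎

### A.2 Proof of Theorem 4.2

*Bias.* Put $e_j=\hat g_j-g_j$, so that $e_{J+1}=0$. Then

$$
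\hat\varphi=g_1+\sum_j\hat W_j(g_{j+1}-g_j)-\sum_j\Delta\hat W_j\,e_j .
$$

By (14), the first sum has mean zero, and $\mathbb E(\Delta\hat W_j\mid\mathcal F_{j-1})=\hat W_{j-1}(\rho_j-1)$. This gives the first identity in (6).

For the second, (5) and (14) give

$$
\mathbb E(D_j\mid\mathcal F_{j-1})=\hat g_j+\rho_j(\tilde g_j-\hat g_j)=\tilde g_j+(\rho_j-1)(\tilde g_j-\hat g_j).
$$

Multiply by $W_{j-1}$, take expectations and use $\mathbb E(W_{j-1}\tilde g_j)=\mathbb E(W_jD_{j+1})$. The sum over $j$ telescopes, with endpoints $\mathbb ED_1=\mathbb P\hat\varphi$ and $\mathbb E(WD_{J+1})=\psi_t(\delta)$.

*Second moment.* Let $\Gamma_j=\sum_{i\le j}|\Delta U_i|$. This sequence is predictable and nondecreasing, and $|U_j-1|\le\Gamma_j$.

The dual form of Doob's maximal inequality states that $\|\sum_j\mathbb E(\zeta_j\mid\mathcal F_{j-1})\|_r\le r\|\sum_j\zeta_j\|_r$ for $\zeta_j\ge0$. Taking $\zeta_j=W|\Delta U_j|$ gives

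$$
\Big\|\sum_jW_{j-1}|\Delta U_j|\Big\|_r\le r\|W\Gamma\|_r . \tag{16}
$$

Since $\Delta\hat W_j=U_j\Delta W_j+W_{j-1}\Delta U_j$, (15) yields

$$
\hat\varphi-\varphi=W(U_J-1)g_{J+1}-\sum_j\Delta W_j(U_j-1)\hat g_j-\sum_jW_{j-1}\Delta U_j\,\hat g_j-\sum_j\Delta W_j\,e_j .
$$

The first term has norm at most $\|W\Gamma\|$, by the conditional moment bound on $Y_t$. The second is a sum of martingale differences, so its squared norm is at most

$$
\sum_j\mathbb E\{(W_j^2-W_{j-1}^2)\Gamma_j^2\}\le\sum_j\mathbb E(W_j^2\Gamma_j^2-W_{j-1}^2\Gamma_{j-1}^2)=\|W\Gamma\|^2 .
$$

The third has norm at most $2\|W\Gamma\|$ by (16). The fourth has orthogonal summands. This proves (7).

*Higher moments.* Put $G_j=1+\Gamma_j$ and $G=G_J$. Then $\hat W_j\le W_jG_j\le\mathbb E(WG\mid\mathcal F_j)$, which bounds $\|\hat W_j\|_r$. In view of (15) and (16), it remains to bound $\sum_j\Delta W_jU_j\hat g_j$.

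Burkholder's (1966) inequality states that multiplying martingale differences by predictable factors in $[-1,1]$ increases the $L_r$ norm of their sum by at most a factor $C_r$. We use the factors $U_j\hat g_j/G_j$ and sum by parts:

$$
\Big\|\sum_j\Delta W_jU_j\hat g_j\Big\|_r\le C_r\Big\|\sum_jG_j\Delta W_j\Big\|_r=C_r\Big\|WG-1-\sum_jW_{j-1}|\Delta U_j|\Big\|_r\le C_r(2+r)\|WG\|_r .
$$

This proves (8). ∎

### A.3 Proof of Theorem 5.1

In this subsection, $c$ and $C$ are positive constants depending only on $r,\epsilon,c_0,K$. Besides the inequalities of Bernstein and Dudley, we use four published results. The distance between two real random variables means the supremum distance between their distribution functions.

- **(T1)** Let $V_i\in\mathbb R^p$ be i.i.d. and centered, with coordinates bounded by $\tau\ge1$ and variances in $[1/2,2]$. The distance between $\|n^{-1/2}\sum_iV_i\|_\infty$ and the maximum norm of a centered Gaussian vector with the same covariance is at most $C\{\tau^2\log^7(pn)/n\}^{1/6}$ (Chernozhukov et al., 2017, Proposition 2.1).
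- **(T2)** Suppose two centered Gaussian vectors in $\mathbb R^p$ have covariances differing entrywise by at most $\Delta\le1$, and one has unit variances. The distance between their maximum norms is at most $C\Delta^{1/3}\{1\vee\log(2p/\Delta)\}^{2/3}$ (Chernozhukov et al., 2013, Lemma 3.1).
- **(T3)** Let $M$ be the almost surely finite supremum of the absolute value of a separable centered Gaussian process with unit variances. Then $\sup_u\mathbb P(|M-u|\le h)\le4h(\mathbb EM+1)$ (Chernozhukov et al., 2014, Corollary 2.1).
- **(T4)** If $u^2\ge8\sup_f\operatorname{Var}(f)$ and the $\xi_i$ are independent random signs, then $\mathbb P(\sup_f|\mathbb G_nf|>u)\le4\,\mathbb P\{\sup_f|n^{-1/2}\sum_i\xi_if(Z_i)|>u/4\}$ (van der Vaart and Wellner, 1996, Lemma 2.3.7).

Write $\theta=\log\delta$, $f_x=\varphi_x/\sigma_x$ and $\hat f_x=\hat\varphi_x/\sigma_x$. Section A.1 and assumption 1) give $c_0\|W_x\|\le\sigma_x\le2\|W_x\|$ and $\|f_x\|\le2/c_0$. Hence $B_\nu\ge1/2$, and assumption 3) implies $L=O(\log n)$.

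**Lemma A.1.** *Fix a training sample. Under assumptions 1) and 2), there is a function $F\ge1$ with $\|F\|_\nu^\nu\le CN^7B_\nu^\nu$ for $\nu\in\{2,r\}$ such that, for $x,x'$ with the same $t$,*

$$
|f_x|+|\hat f_x|\le F,\qquad|f_x-f_{x'}|+|\hat f_x-\hat f_{x'}|\le N^5F\,|\theta-\theta'| .
$$

*Also, $\|f_x-f_{x'}\|\le CN^2|\theta-\theta'|$.*

*Proof.* We have $\partial_\theta\log w_{2s-1}=A_s-q_s$, so $|\partial_\theta W_j|\le NW_j$. The same holds for $\hat W_j$. Since $|\partial_\theta q_s|\le1/4$, backward induction shows that each $g_j$ is $(T/2)$-Lipschitz in $\theta$.

Put $S_x=\sum_{j=0}^JW_j+W|g_{J+1}|$, and define $\hat S_x$ in the same way from the $\hat W_j$. By (4), for almost every $\theta$,

$$
|\varphi_x|\le CS_x,\qquad|\partial_\theta\varphi_x|\le CNS_x,\qquad|\hat\varphi_x|\le C\hat S_x,\qquad|\partial_\theta\hat\varphi_x|\le CN\hat S_x .
$$

As $\|S_x\|\le CN\|W_x\|\le CN\sigma_x$, we get $|\partial_\theta\sigma_x|\le\|\partial_\theta\varphi_x\|\le CN^2\sigma_x$. This proves the last claim. It also shows that

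$$
|\partial_\theta f_x|+|\partial_\theta\hat f_x|\le F':=CN^2\sup_{x}(S_x+\hat S_x)/\sigma_x .
$$

The set $\mathcal I$ is covered by at most $2N^3$ intervals of length $1/N$ in $\theta$. On each of them $S_x$, $\hat S_x$ and $\|W_x\|$ vary by at most a factor $e$, so $\sigma_x$ varies by at most a constant factor. By (8), $\|S_x+\hat S_x\|_\nu\le CNB_\nu\sigma_x$. Therefore $\|F'\|_\nu\le CN^{3+3/\nu}B_\nu\le CN^5B_\nu$.

Take a grid in $\mathcal I$ with mesh $N^{-5}$ in $\theta$ and at most $2N^7$ points. The function $F=1+\max_{\text{grid}}(|f_x|+|\hat f_x|)+N^{-5}F'$ has the required properties. ∎

Applying the lemma with the true nuisance functions gives a nonrandom function $F_0$ with the same properties for $f_x$ alone. In Steps 1 and 2 we consider one fold, of size $n_k$ and with empirical measure $\mathbb P_n^{(k)}$. We condition on its training data. We may restrict to the event, of probability tending to one, on which the inequality in 3) holds and $\sup_x\|\hat f_x-f_x\|\le1$.

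**Step 1: empirical second moments.** Let $\tau=n^{1/2-\epsilon/(2r)}$. Since $\mathbb PF^r\le Cn^{r/2-1-\epsilon}$, Markov's inequality gives

$$
n\mathbb P(F>\tau)+\sqrt n\,\mathbb P\{F\mathbf 1(F>\tau)\}+\mathbb P\{F^2\mathbf 1(F>\tau)\}\le Cn^{-\epsilon/2}. \tag{17}
$$

The same holds for $F_0$.

Let $\mathcal I_n\subset\mathcal I$ be a grid with mesh $n^{-2}N^{-5}$ in $\theta$ and at most $n^C$ points. Rounding $x$ to this grid changes $f_x$ and $\hat f_x$ by at most $n^{-2}F$.

Let $h,h'$ range over the constant $1$ and the functions $f_x$ and $\hat f_x-f_x$. The product $hh'\mathbf 1(F\le\tau)$ is bounded by $\tau^2$ and has variance at most $C\tau^2$. By Bernstein's inequality and a union bound, its empirical mean is within $O_{\mathbb P}(\tau\sqrt{\log n/n}+\tau^2\log n/n)$ of its expectation, uniformly over the grid. Rounding adds $O(1/n)$, and (17) removes the truncation. Thus

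$$
\sup_{h,h'}|(\mathbb P_n^{(k)}-\mathbb P)hh'|=O_{\mathbb P}(n^{-c}). \tag{18}
$$

**Step 2: estimated nuisance functions.** By 4) and (18), there is a deterministic sequence $s_n>0$ with $s_nL\to0$ and the following property. With probability tending to one, every $\hat f_x-f_x$ has norm at most $s_n$ in both $L_2(\mathbb P)$ and $L_2(\mathbb P_n^{(k)})$.

By Lemma A.1, the $u$-covering number of this class in $L_2(\mathbb P_n^{(k)})$ is at most $N\{1+N^6(\mathbb P_n^{(k)}F^2)^{1/2}/u\}$. Also $\mathbb P_n^{(k)}F^2=O_{\mathbb P}(N^7)$, because $B_2=O_{\mathbb P}(1)$. For sign or Gaussian multipliers, Dudley's inequality conditional on the data gives

$$
\sup_x\Big|n_k^{-1/2}\sum_{i\in\text{fold}}\xi_i(\hat f_x-f_x)(Z_i)\Big|=O_{\mathbb P}\Big(s_n\sqrt{L+\log(1/s_n)}\Big)=o_{\mathbb P}(L^{-1/2}). \tag{19}
$$

The last equality holds because $s_nL\to0$ and $s_n\log(1/s_n)\to0$.

By (T4), the empirical process of $\hat f_x-f_x$ on the fold is also $o_{\mathbb P}(L^{-1/2})$, uniformly in $x$. By (6) and 5), so is $\sqrt n\,\mathbb P(\hat f_x-f_x)$. We now sum over folds, and apply (18) and the triangle inequality to the empirical standard deviations. This gives

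$$
\sup_x\Big|\frac{\sqrt n(\hat\psi_x-\psi_x)}{\sigma_x}-\mathbb G_nf_x\Big|=o_{\mathbb P}(L^{-1/2}),\qquad\sup_x\Big|\frac{\hat\sigma_x}{\sigma_x}-1\Big|=o_{\mathbb P}(L^{-1}). \tag{20}
$$

**Step 3: Gaussian approximation.** Let $M=\sup_x|\mathbb G_x|$. The last claim of Lemma A.1 and Dudley's inequality give $\mathbb EM\le C\sqrt L$ and $M-\max_{\mathcal I_n}|\mathbb G_x|=O_{\mathbb P}(1/n)$. By (T3), if a random variable is at distance $o(1)$ from $M$, it remains so after a perturbation of size $o_{\mathbb P}(L^{-1/2})$.

Put $f_x^\tau=f_x\mathbf 1(F_0\le\tau)$. By (17),

$$
\sup_{\mathcal I}|\mathbb G_nf_x|=\max_{\mathcal I_n}|\mathbb G_nf_x^\tau|+O_{\mathbb P}(n^{-c}),
$$

and the covariances of the $f_x^\tau$ are within $O(n^{-c})$ of those of $\mathbb G$. Since $\tau^2/n=n^{-\epsilon/r}$ and $\log|\mathcal I_n|=O(\log n)$, (T1) and (T2) show that $\sup_x|\mathbb G_nf_x|$ is at distance $o(1)$ from $M$. In particular it is $O_{\mathbb P}(\sqrt L)$. Together with (20), this proves (10), and then (11).

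**Step 4: bootstrap.** Given the data, the process $n^{-1/2}\sum_i\xi_i\{f_x(Z_i)-\mathbb P_nf_x\}$ is Gaussian. By (18), its covariance is uniformly within $O_{\mathbb P}(n^{-c})$ of that of $\mathbb G$. On the event $\max_iF_0(Z_i)\le\tau$, rounding to $\mathcal I_n$ changes it by $O_{\mathbb P}(1/n)$. By (T2) and (T3), the conditional law of its absolute supremum is at distance $o_{\mathbb P}(1)$ from $M$.

By (19) and the empirical norm bound in Step 2, replacing $f_x$ with $\hat f_x$ changes this process by $o_{\mathbb P}(L^{-1/2})$. By (20), so does multiplying by $\sigma_x/\hat\sigma_x$. Markov's inequality makes these bounds conditional on the data. Hence the bootstrap law is also at distance $o_{\mathbb P}(1)$ from $M$.

The law of $M$ is continuous by (T3). So for each small $\eta>0$, with probability tending to one, $\hat c_\alpha$ lies between the $1-\alpha-\eta$ and $1-\alpha+\eta$ quantiles of $M$. Now (11) and $\mathbb EM\le C\sqrt L$ give (12). ∎

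### A.4 Proofs of Corollaries 5.1 and 6.1

On $\{R_s=1\}$ we have

$$
\rho_{2s-1}-1=(\delta-1)(\pi_s-\hat\pi_s)/\hat d_s,\qquad\rho_{2s}-1=(\omega_s-\hat\omega_s)/\hat\omega_s . \tag{21}
$$

*Corollary 5.1.* The quantities $W_j$, $\hat W_j$ and $\Gamma$ are uniformly bounded, and $\sigma_x\ge c_0$. So 3) holds. By (21), either version of (2) implies 5).

The class $\{f_x\}$ is a finite union of one-parameter families with square-integrable envelope and Lipschitz constant. It is therefore Donsker, and (10) gives weak convergence.

Finally, $q_s\le C\pi_s$, $1-q_s\le C(1-\pi_s)$ and $|\hat q_s-q_s|\le C|\hat\pi_s-\pi_s|$. Under (9), it follows that $\|\hat v_s-v_s\|\le C(\|\hat m_s-m_s\|+\|\hat\pi_s-\pi_s\|)$. So (1) with $s'=s$ implies (2). ∎

*Corollary 6.1.* Assumption 1) holds for every $r$ by Theorem 4.1. On $\{R_s=1\}$, the weight $w_{2s-1}$ is at most $\kappa$, with conditional mean one and conditional variance $(\delta-1)^2\pi_s(1-\pi_s)/d_s^2$. A Taylor expansion about one gives the first relation below, and the second is immediate:

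$$
\mathbb E(w_{2s-1}^r\mid\mathcal F_{2s-2})\le1+C(\delta-1)^2\pi_s(1-\pi_s),\qquad\mathbb E(w_{2s}^r\mid\mathcal F_{2s-1})=\omega_s^{1-r}.
$$

Here $C$ depends on $r$ and $\kappa$. The ratio $W^r/\prod_j\mathbb E(w_j^r\mid\mathcal F_{j-1})$ has mean one, so

$$
\mathbb EW^r\le\exp(CI_n). \tag{22}
$$

By (21), $\sum_j\|\rho_j-1\|_\infty\le\kappa a$, and so $\Gamma\le e^{\kappa a}-1$. Work on the event $a\le1$. Then $B_2\le C$ and $B_r^r\le C\exp(CI_n)=n^{o(1)}$. Assumption 3) holds with $\epsilon=1$ and any $r>14\kappa+4$.

By (7), $\|\hat\varphi-\varphi\|\le C(a+b)\|W\|$, which gives 4). Since $\mathbb E\hat W_j\le e^\kappa$, we have $\mathcal E\le Cab$, which gives 5). The width follows from (12), (20), (22) and $\sigma\le2\|W\|$. ∎

### A.5 Proof of Theorem 6.1

*(a)* If $a\le1$, then $\Gamma\le e^\kappa$ and $\mathcal E\le Cab$ as in the last proof. By (8), $\|\hat\varphi\|\le C\|W\|$. If $a>1$, then $\mathbb P_n\hat v_1$ has bias at most $b$ and variance at most $1/n$. The bound follows in both cases.

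*(b)* On the stated class, $\pi_s\le3p/2$ and $\prod_s\omega_s\ge\{1-3/(4T)\}^T\ge1/4$. The claim about $\|W\|$ follows from (22).

For the term $n^{-1/2}$, let $\pi_s=p$ and $\omega_s=\hat\omega_s$. Let $Y_T$ be an independent sign with mean $h$ or $-h$, where $h=1/(4\sqrt n)$. Both laws belong to the class, and their targets are $\pm h$. The Kullback–Leibler divergence between the samples is at most $4nh^2/(1-h^2)\le4/15$. Pinsker's inequality and the two-point bound give a risk of at least $h/2$.

For the other term we use a random-sign mixture, as in Robins et al. (2009). Shrinking $a_\pi$ and $a_\omega$ by a common factor shrinks the class. It therefore suffices to prove a lower bound $cab$ when $a\le a_0$, for a small constant $a_0$ depending on $\kappa$.

**Step 1: construction.** Let $\varsigma=\operatorname{sign}(\delta-1)$. For $z\in\{-1,1\}$, let $P^z$ be the law of the treatments, dropout indicators and final outcome with

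$$
\pi_s=p+\varsigma a_\pi z,\qquad\omega_s=\hat\omega_s+a_\omega z,
$$

and with $Y_T$ an independent sign of mean $bz$. All earlier outcomes and all covariates after $X_1$ are zero.

Under $\mathbb P_0$, let $X_1$ be uniform on $[0,1]$. Independently draw an unobserved fair sign $V$, and draw the remaining variables from $P^V$. The sign is only a device for defining the observed law.

Let $u_j$ be the conditional mean of $V$ given the treatments and dropout indicators of the first $j$ stages, with $u_0=0$. Under $\mathbb P_0$,

$$
\pi_s=p+\varsigma a_\pi u_{2s-2},\qquad\omega_s=\hat\omega_s+a_\omega u_{2s-1},\qquad m_T=bu_{2T},
$$

where $u_{2T}$ is evaluated at $R_{T+1}=1$. The other regressions are averages of $m_T$. Hence $\mathbb P_0\in\mathcal P(\hat\eta)$, and its target is $\psi(\mathbb P_0)=b\,\mathbb E_{\mathbb Q}u_{2T}$.

**Step 2: size of the target.** At a treatment stage with current value $u$, Bayes' rule gives the increment

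$$
\Delta u=\varsigma a_\pi(1-u^2)\frac{A_s-\pi_s}{\pi_s(1-\pi_s)} .
$$

Since $q_s-\pi_s=(\delta-1)\pi_s(1-\pi_s)/d_s$, its conditional mean under $\mathbb Q$ is $|\delta-1|a_\pi(1-u^2)/d_s$. Since $w_{2s-1}\le\kappa$ and $\pi_s(1-\pi_s)\ge p/8$, its conditional second moment under $\mathbb Q$ is at most $8\kappa a_\pi^2/p$.

At a dropout stage the subject is retained under $\mathbb Q$. There $\Delta u=a_\omega(1-u^2)/\omega_s$, with $\omega_s\in[1/4,1]$.

All the conditional means are nonnegative, and their sum is at most $Ca$. The conditional second moments sum to at most $Ca^2$, because

$$
\frac{Ta_\pi^2}{p}=\frac{(T|\delta-1|a_\pi)^2}{Tp(\delta-1)^2}\le\kappa a^2,\qquad Ta_\omega^2\le a^2 .
$$

Expanding $u_j^2=(u_{j-1}+\Delta u_j)^2$ and using $|u_{j-1}|\le1$, we get $\mathbb E_{\mathbb Q}u_j^2\le C(a+a^2)$ for all $j$. This is at most $1/2$ if $a_0$ is small. Summing the conditional means then gives

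$$
\psi(\mathbb P_0)\ge\frac{bT}2\Big(\frac{|\delta-1|a_\pi}{\kappa}+a_\omega\Big)\ge\frac{ab}{2\kappa}.
$$

**Step 3: indistinguishable alternatives.** Divide $[0,1]$ into $M$ equal bins and attach independent fair signs $\mathbf z=(z_1,\dots,z_M)$. Under $\mathbb P_{\mathbf z}$, let $X_1$ be uniform, and draw the rest from $P^{z_l}$ when $X_1$ falls in bin $l$. Each $\mathbb P_{\mathbf z}$ is in the class. Its target is $bM^{-1}\sum_lz_l$, whose mean absolute value is at most $M^{-1/2}$.

Given baseline covariates in distinct bins, the mixture of the laws $\mathbb P_{\mathbf z}^n$ coincides with $\mathbb P_0^n$. Their total variation distance is therefore at most $n^2/M$. We may take any estimator to lie in $[-1,1]$. Its maximal risk is then at least

$$
\tfrac12\big\{\mathbb E_0|\check\psi-\psi(\mathbb P_0)|+\mathbb E_0|\check\psi|-n^2/M-M^{-1/2}\big\}.
$$

Letting $M\to\infty$ gives the lower bound $\psi(\mathbb P_0)/2\ge ab/(4\kappa)$. ∎

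### A.6 Proof of Theorem 6.2

*(a)* Here $\mathbb EW^r=e^{t\ell(r)}$, where

$$
\ell(r)=\log(p\delta^r+1-p)-r\log(p\delta+1-p)+(r-1)\log(1/\omega).
$$

Thus $B_2\le C$ and $B_r^r\le C\sup_\delta\exp[T\{\ell(r)-r\ell(2)/2\}]$. As $r\downarrow2$, uniformly over $\delta\in[1,\delta_u]$,

$$
\frac{\ell(r)-r\ell(2)/2}{r/2-1}\to2\ell'(2)-\ell(2)=\mathrm{KL}\Big(\frac{\delta^2p}{\delta^2p+1-p},\,p\Big)+\log\frac1\omega\le\lambda .
$$

Since $N^7=n^{o(1)}$, assumption 3) holds for $r$ close to $2$ and some $\epsilon>0$. Decreasing $r$ preserves assumption 1).

*(b)* Write $\delta=\delta_u$. All the true regressions vanish, so $\varphi=WY_T$. Put $n'=n\omega^T$. If $n'<1$, then with probability at least $(1-1/n)^n\ge1/4$ nobody completes the study, and the statistic is $0/0$. We may therefore assume $n'\ge1$.

Let $k_i$ be the number of treatments of subject $i$, with $k_i=-\infty$ for a dropout. The subject's weight $W(Z_i)$ is proportional to $\delta^{k_i}$. Let $\beta_l$ be the $\mathrm{Binomial}(T,p)$ probabilities, and let $k$ be the largest integer with $n'\sum_{l\ge k}\beta_l\ge1$.

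By hypothesis we can choose $y\in(p,p_2)$ so that $n'e^{-T\,\mathrm{KL}(y,p)}\to0$. Chernoff's bound gives $k<yT$ for large $n$. As $T\to\infty$, there is an $\eta>0$ such that for large $n$ and $0\le l\le k$,

$$
\frac{\delta^2\beta_{l+1}}{\beta_l}=\frac{p_2}{1-p_2}\cdot\frac{T-l}{l+1}\ge1+\eta .
$$

Summing a geometric series and using $n'\beta_{k+1}<1$, we find

$$
\mathbb E\sum_i\delta^{2k_i}\mathbf 1(k_i\le k)\le\delta^{2k+2}/\eta .
$$

The expected number of subjects with $k_i>k$ is below one, while $\max_ik_i\ge k$ with probability at least $1-e^{-1}$. By Markov's inequality, there is a constant $C$ such that, with probability at least $1/2$,

$$
0<\sum_iW(Z_i)^2\le C\max_iW(Z_i)^2 .
$$

Let $S=\sum_i\varphi(Z_i)/\{\sum_iW(Z_i)^2\}^{1/2}$, with $S=0$ if all weights vanish. Given weights that are not all zero, $S$ is a normalized sum of independent signs. Its conditional sixth moment is at most $15$, and its conditional fourth moment is

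$$
3-2\sum_iW(Z_i)^4\Big/\Big\{\sum_iW(Z_i)^2\Big\}^2 .
$$

Hence $S^4$ is uniformly integrable and $\mathbb ES^4\le3-C^{-2}$. So $S$ does not converge to a standard normal. The studentized statistic equals $S/\sqrt{1-S^2/n}$, so it does not either. ∎
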